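# Spurious Breaks from Variable Selection: A Sharp Threshold for Bayesian Panel Models with Gaussian Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the conjugate Bayesian panel regression with an unknown number of breaks and regime-specific variable selection, when its likelihood ignores weak dependence or heteroskedasticity. There are $n$ units, at most polynomially many periods, and $n^{\alpha+o(1)}$ Gaussian regressors that are independent of one another given the errors. The true model has a bounded number of breaks and active regressors.

For $\alpha<1$ and a uniform prior on the inclusion probability, the outcome depends on whether the largest ratio of true to nominal score variance is below or above $1+1/(2\alpha)$. Below this threshold, the posterior recovers the breaks and every active set, given a minimal signal condition and a polynomial prior penalty on breaks. Above it, no polynomial penalty prevents spurious regimes. Purely cross-sectional dependence produces a break at every date. In long panels, positively autocorrelated AR(1) errors and regressors produce regimes whose duration is an explicit multiple of $\log n$.

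For $\alpha>1$, serially independent regressors and a mild cap on model size, we characterize the limiting estimation error. Allowing for breaks can then make the posterior inconsistent on data for which selection without breaks is exact.

Keywords: Variable selection, Spurious breaks, Panel data, Misspecified likelihood, Posterior consistency

JEL classifications: C11, C23, C52

## 1. Introduction

The variables that explain an economic outcome may change over time. Smith, Timmermann and Zhu (2019), henceforth STZ, propose to learn such changes from a panel by searching jointly over break dates and over the regressors active in each regime. A large cross-section makes even a one-period regime informative, so the method can find predictors that matter only briefly.

The likelihood behind this search treats the errors in a regime as independent and homoskedastic, which panel errors seldom are. STZ address this with a theory in which weak dependence distorts credible sets but leaves the posterior concentrated near the truth. That theory holds the numbers of breaks and regressors fixed. It does not say whether the posterior finds the right number of breaks or the right variables, and their footnote 8 describes Bayesian testing for the number of breaks as largely open. These questions decide whether a reported short regime should be believed.

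This paper answers them for Gaussian regressors that are independent of one another given the errors, and for true models of bounded complexity. Suppose there are $n$ units, $T$ periods and $r=n^{\alpha+o(1)}$ regressors. Let $\bar\kappa$ be the largest variance, over window lengths, of the conventional $t$-statistic of an irrelevant regressor. Correct specification gives $\bar\kappa=1$. For $\alpha<1$ and the default inclusion prior, we find a sharp transition at
$$\bar\kappa=1+\frac1{2\alpha}.$$

Below this value, the posterior identifies the number of breaks, their dates and all active sets. This requires coefficients and jumps of larger order than $\sqrt{\log n/n}$ and, in long panels, a polynomial penalty on breaks (Theorem 1).

Above it, the posterior fragments the sample, even if the true model is stable (Theorem 2). Under purely cross-sectional dependence it puts a break at every date. Under serial correlation we compute the duration of the regimes it creates. Knowing the number of breaks need not help: under cross-sectional dependence, and unless the true instability is large, the breaks move to the ends of the sample (Theorem 3).

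The cause is an interaction between the two searches. Every new regime supplies a new set of $r$ overdispersed $t$-statistics. Above the threshold, selecting among them multiplies the marginal likelihood by $\exp(n^{\psi+o(1)})$ for some $\psi>0$, whereas a break costs only a power of $n$.

When $\alpha>1$, fragmentation can also destroy consistency, because each period is then a high-dimensional regression. Theorem 4 gives a second threshold and the limiting error beyond it, for serially independent regressors and a cap on model size. Inconsistency can occur although $r/(nT)\to0$.

Several literatures are related. Berk (1966) and Kleijn and van der Vaart (2006) give conditions for a misspecified posterior to approach the pseudo-true parameter. Grünwald and Langford (2007) prove that this can fail in classification, and Zhu and Srebro (2025) find the worst-case limiting error of the associated two-part code. Closest in spirit is Grünwald and van Ommen (2017), who show by simulation that heteroskedasticity drives a regression posterior toward ever larger models. Hadj-Amar and Jewson (2026) report false selections in a similar design.

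Sufficient conditions for Bayesian selection consistency are given by Narisetty and He (2014), Yang et al. (2016) and, allowing for a misspecified error covariance, Rossell (2022). Lian (2010) and Konrad et al. (2026) prove consistency results for Bayesian break models. The spurious breaks of Nunes et al. (1995) and Bai (1998) arise from integrated errors, whereas ours occur even with i.i.d. observations. We know of no earlier threshold for breaks created by variable selection.

The proofs borrow several devices. Fractional powers of the likelihood are familiar from Walker and Hjort (2001), and Johnstone and Silverman (2004) study the marginal likelihood as a function of the inclusion probability. The dominance of a few extreme terms resembles the random energy model of Derrida (1981). Our lower bound for $\alpha>1$ uses the sparse regression codes of Venkataramanan et al. (2014), the exponential tilting used for mismatched codebooks (Dembo and Kontoyiannis 2002), and the concentration argument of Frieze (1990).

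Section 2 sets out the framework and treats $\alpha<1$. Section 3 treats $\alpha>1$, and Section 4 concludes. All proofs are in the Appendix.

## 2. Selection and Breaks under Misspecification: A Theoretical Framework

Limits are taken as $n\to\infty$, and "w.p.a.1" means with probability approaching one. An event has *high posterior probability* if its posterior probability tends to one in probability. Positive constants $c,C$ do not depend on $n$ and may change between lines. We write $\|\cdot\|$ for the Euclidean and operator norms and $\mathrm{Id}$ for the identity matrix.

### 2.1. Setup and notations

The data satisfy
$$y_t=X_t\beta_t^*+\varepsilon_t,\qquad t=1,\dots,T, \tag{1}$$
where $y_t,\varepsilon_t\in\mathbb R^n$ and $X_t$ is $n\times r$. The letter $I$ always denotes an interval of dates, $l$ its length and $m=nl$ its number of observations. Stacking over $I$ gives $y_I,\varepsilon_I,X_I$. The $j$th column of $X_I$ is $X_{Ij}$, and $X_{IS}$ collects the columns in a set $S$. The *true regimes* are the maximal intervals on which $\beta_t^*$ is constant.

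**Assumption 1.** *We have $T\le n^C$ and $\log r/\log n\to\alpha\in(0,\infty)$. The number $K^*$ of true breaks, the size of $J^*=\bigcup_t\operatorname{supp}\beta_t^*$, and $\max_t\|\beta_t^*\|$ are bounded.*

**Assumption 2.** *Given the errors, the $r$ regressors, viewed as vectors in $\mathbb R^{nT}$, are independent $N(0,A)$. The matrix $A$ may depend on the errors and satisfies $\|A\|\le C$. Let $A_I$ be its diagonal block for $I$.*

*(i) For every $I$ and $0\le z\le\sqrt m$, $P\big(|\|\varepsilon_I\|^2-m|>z\sqrt m\big)\le Ce^{-cz^2}$.*

*(ii) There is a fixed bounded sequence $\kappa(1),\kappa(2),\dots$ such that w.p.a.1, for all $I$,*
$$\Big|\frac{\operatorname{tr}A_I}{m}-1\Big|\le n^{-1/3},\qquad \Big|\frac{\varepsilon_I'A_I\varepsilon_I}{\|\varepsilon_I\|^2}-\kappa(l)\Big|\le n^{-1/3}.$$

The regressors are thus uncorrelated with the errors, and both have average variance one. The number $\kappa(l)$ is the factor by which the conventional formula understates the variance of a score on a window of length $l$. It is the inflation factor of Moulton (1986) under clustering, and the concern of Bertrand et al. (2004) under serial correlation. Put
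$$\bar\kappa=\sup_{l\ge1}\kappa(l).$$

**Example 1 (Clusters and autocorrelation).** The errors are Gaussian and independent of the regressors, and all variances equal one. Units form groups of fixed size $n_0$, with within-group correlations $\rho_x,\rho_\varepsilon\in[0,1)$ for regressors and errors. Over time, they are stationary AR(1) processes with coefficients $\tau_x,\tau_\varepsilon\in[0,1)$. Both covariance matrices have Kronecker form. With $\tau=\tau_x\tau_\varepsilon$,
$$\kappa(l)=\{1+(n_0-1)\rho_x\rho_\varepsilon\}\Big\{\frac{1+\tau}{1-\tau}-\frac{2\tau(1-\tau^l)}{l(1-\tau)^2}\Big\}.$$

**Example 2 (Heteroskedasticity).** The errors are i.i.d. $N(0,1)$, and $A$ is diagonal with entries $h(\varepsilon_{it})$. The function $h$ is even, bounded above and away from zero, and satisfies $Eh(\varepsilon_{it})=1$. The errors then have mean zero given the regressors, and $\kappa(l)=E[\varepsilon_{it}^2h(\varepsilon_{it})]$ for every $l$.

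In both examples, Assumption 2 follows from the Hanson–Wright and Bernstein inequalities and a union bound over at most $T^2$ intervals.

### 2.2. Prior and posterior distributions

The working model has i.i.d. $N(0,\sigma_k^2)$ errors in regime $k$. A partition into regimes of lengths $l_1,\dots,l_{K+1}$ has prior probability proportional to
$$\varpi^{K}\prod_{k=1}^{K+1}w(l_k),\qquad |\log w(l)|\le C\log(2l),\qquad n^{-C}\le\varpi\le1. \tag{2}$$
The Poisson–gamma prior of STZ has $\varpi=1$ and $w(l)\propto\Gamma(c+l)/l!$, because its geometric factors multiply to a constant. The factor $\varpi$ permits any additional polynomial penalty on breaks.

Regimes are independent under the prior. In each one, an inclusion probability is drawn from $\mathrm{Beta}(1,f)$, where $f$ is a positive integer, and regressors are included independently with that probability. The active set $S$ therefore has probability
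$$\pi(S)=\frac{f}{\bar r+1}\binom{\bar r}{|S|}^{-1},\qquad \bar r=r+f-1. \tag{3}$$
We read equation (9) of STZ as the law of $|S|$ in this hierarchy. Their choice $f=1$ is the multiplicity correction of Scott and Berger (2010). We also let $f$ grow, and assume $\log\bar r/\log n\to\varphi\in[\alpha,\infty)$. Finally,
$$\sigma^2\sim IG(a,b),\qquad \beta_S\mid\sigma^2\sim N(0,v\sigma^2\,\mathrm{Id}),$$
with $a,b,v>0$ fixed and the other coefficients zero.

Define
$$L_I(\beta,\sigma^2)=\sigma^{-m}\exp\Big(-\frac{\|y_I-X_I\beta\|^2}{2\sigma^2}+\frac{\|\varepsilon_I\|^2}{2}\Big),$$
$$M(I,S)=\int L_I\,d\Pi(\beta,\sigma^2\mid S),\qquad W(I)=\varpi\, w(l)\sum_S\pi(S)M(I,S).$$
The terms $\|\varepsilon_I\|^2/2$ have the same sum for every partition. The posterior probability of a partition $I_1,\dots,I_{K+1}$ is therefore proportional to its *weight* $\prod_kW(I_k)$.

### 2.3. Theoretical results

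The critical value of $\bar\kappa$ is
$$\theta_1=\frac{\varphi+1/2}{\alpha},$$
which equals $1+1/(2\alpha)$ when $f=1$. Let $\Delta$ be the minimum of one, the nonzero values $|\beta^*_{tj}|$, and the nonzero jumps $\|\beta_t^*-\beta_{t-1}^*\|$.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\alpha<1$ and $\bar\kappa<\theta_1$, and let $n\Delta^2/\log n\to\infty$. There is a constant $C_0$, not depending on $\varpi$, such that the following holds whenever $\varpi T^{C_0}\le n^{1/4}$. With high posterior probability, the number of breaks, all break dates and all active sets equal their true values.*

True regimes may last a single period. No extra penalty is needed if $T$ is bounded or grows like a small power of $n$. Since $\theta_1>1$, the theorem covers correct specification.

The next lemma explains what changes above the threshold. For $Z\sim N(0,1)$, put
$$D(m)=\frac{\bar r\sqrt{vm}}{r},\qquad G(\kappa,m)=r\sup_{x\ge0}\Big\{E\log\big(1+xe^{\kappa Z^2/2}\big)-D(m)x\Big\}.$$
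This function is nondecreasing in $\kappa$ and nonincreasing in $m$. Write $G_l=G(\kappa(l),nl)$. Call an interval *stable* if it lies within one true regime.

**Lemma 1.** *Let Assumptions 1 and 2 hold with $\alpha<1$.*

*(a) There is a positive continuous function $\kappa\mapsto C_\kappa$ on $(1,\infty)$ such that, uniformly over $m\ge n/4$ and over $\kappa$ in compact subsets of $(1,\infty)$,*
$$G(\kappa,m)=(1+o(1))\,C_\kappa\, r\,D(m)^{-\frac1{\kappa-1}}\{\log D(m)\}^{-\frac{\kappa}{2(\kappa-1)}}. \tag{4}$$

*(b) W.p.a.1, uniformly over $I$,*
$$\log W(I)\le(1+o(1))G_l+O(\log^3n),$$
*and the reverse inequality holds for stable $I$.*

The quantity $G_l$ is the gain from selecting irrelevant regressors in one regime. By (4), $G(\bar\kappa,n)=n^{\psi+o(1)}$ for $\bar\kappa>1$, where
$$\psi=\frac{\alpha(\bar\kappa-\theta_1)}{\bar\kappa-1}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\alpha<1$ and $\bar\kappa>\theta_1$. Take any prior (2) and any fixed $\eta>0$.*

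*(a) Let $T\to\infty$. With high posterior probability, no regime lasts more than $n^\eta$ periods, and the active sets satisfy*
$$Tn^{\psi-\eta}\le\sum_k|S_k|\le Tn^{\psi+\eta}.$$
*W.p.a.1, the posterior mean of $T^{-1}\sum_t\|\beta_t-\beta_t^*\|^2$ is at least $n^{\psi-1-\eta}$.*

*(b) Let $\kappa(1)=\bar\kappa$ and $T\ge2$. With high posterior probability, $K=T-1$.*

*(c) Let $T/\log n\to\infty$. Suppose $\kappa(l)<\bar\kappa$ for all $l$, and $\kappa(l)=\bar\kappa-\omega/l+o(1/l)$ as $l\to\infty$, with $\omega>0$. Put*
$$l^*=\frac{\omega\,(1+2\varphi-2\alpha)}{(\bar\kappa-1)(2\bar\kappa-1)}\,\log n .$$
*With high posterior probability, all but $\eta T$ dates lie in regimes whose length is between $(1-\eta)l^*$ and $(1+\eta)l^*$.*

When $\kappa(l)$ is constant, Theorems 1 and 2(b) leave no intermediate range. For the same prior and the same true coefficients, the posterior is exactly right when $\bar\kappa<\theta_1$ and places a break at every date when $\bar\kappa>\theta_1$. The lower bound on the estimation error in part (a) does not fall with $T$, so the near-$1/(nT)$ rate of the fixed-dimensional theory is lost.

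To illustrate part (c), take Example 1 with independent units and $f=1$. Then $\bar\kappa>\theta_1$ exactly when $\tau>1/(1+4\alpha)$, and
$$l^*=\frac{\log n}{1+3\tau}.$$
A stationary panel with no relevant regressor thus appears to pass through regimes of nearly equal duration.

The results also show where the prior should be adjusted. No polynomial value of $\varpi$ moves the threshold. In contrast, if $\kappa_{\max}\ge1$ is a known bound on $\bar\kappa$, then $f=\lceil r^{\kappa_{\max}}\rceil$ gives $\theta_1>\bar\kappa$, and Theorem 1 applies with the same signal condition.

### 2.4. Effect of fixing the number of breaks

One might hope to avoid the problem by imposing the number of breaks. Measure the total instability by
$$\mathcal E=\min_\beta\; n\sum_{t=1}^T\|\beta_t^*-\beta\|^2 .$$

**Theorem 3.** *Let Assumptions 1 and 2 hold with $\alpha<1$, $\kappa(1)=\bar\kappa>\theta_1$ and $T\to\infty$. Suppose $\mathcal E\le n^{\psi-\eta}$ for some $\eta>0$. Condition the prior on a fixed number $K\ge1$ of breaks, which may equal $K^*$. With high posterior probability, $K$ of the $K+1$ regimes last one period. Every break then lies within $K$ periods of an end of the sample.*

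A true break in mid-sample is therefore missed even when $\mathcal E$ is a positive power of $n$ below $n^\psi$. In its place the posterior reports short regimes at the beginning or end of the sample.

## 3. More Regressors than Units

When $\alpha>1$, irrelevant regressors can explain a fixed share of the variation in a single period. We study this case with serially independent regressors.

**Assumption 3.** *The matrix $A$ is block diagonal over dates, and its blocks $A_t$ have eigenvalues in $[1/C,C]$. There are probability measures $\mu,\nu$ on $[1/C,C]$ such that, for each integer $k\ge0$,*
$$\max_t\Big|\frac{\operatorname{tr}A_t^k}{n}-\int\lambda^kd\mu\Big|+\max_t\Big|\frac{\varepsilon_t'A_t^k\varepsilon_t}{n}-\int\lambda^kd\nu\Big|\to0\quad\text{in probability}.$$

This holds in Example 1 with $\tau_x=0$ and in Example 2. Under Assumptions 2 and 3, $\int\lambda\,d\mu=1$ and $\int\lambda\,d\nu=\kappa(1)$. Define
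$$q(u)=\int\frac{d\nu(\lambda)}{1+u\lambda},\qquad \ell(u)=\int\log(1+u\lambda)\,d\mu(\lambda),$$
$$\theta_2=\frac{\varphi-1/2}{\alpha-1},\qquad \kappa^\dagger=\sup_{u>0}\frac{-\log q(u)}{\ell(u)}.$$
Since $\theta_2>1$, the function $-\log q(u)-\theta_2\ell(u)$ tends to $-\infty$ as $u\to\infty$. Let $\mathcal U$ be its compact set of maximizers on $[0,\infty)$, and put
$$\mathcal M=\big\{\big(\theta_2\,u\,q(u),\;q(u)\big):u\in\mathcal U\big\}.$$

**Theorem 4.** *Let Assumptions 1–3 hold with $\alpha>1$. Condition the prior on $|S_k|\le nl_k/\sqrt{\log n}$ in every regime, and fix $\eta>0$. With high posterior probability, the pair $(\|\beta_t-\beta_t^*\|^2,\sigma_t^2)$ is within $\eta$ of $\mathcal M$ at all but $\eta T$ dates. Moreover:*

*(a) If $\kappa^\dagger<\theta_2$, then $\mathcal M=\{(0,1)\}$, so the posterior is consistent at almost all dates.*

*(b) If $\kappa^\dagger>\theta_2$, then $\mathcal M$ is a compact subset of $(0,\infty)\times(0,1)$. The coefficients are estimated inconsistently and the error variance is underestimated. With high posterior probability, all but $\eta T$ dates lie in regimes of at most $n^\eta$ periods.*

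Letting $u\to0$ shows that $\kappa^\dagger\ge\kappa(1)$. Equality holds when $d\nu/d\mu$ is nondecreasing, as in Example 1. Indeed,
$$-\log q(u)\le\int\log(1+u\lambda)\,d\nu\le\kappa(1)\,\ell(u).$$
The first step is Jensen's inequality. The second is Chebyshev's association inequality under the measure $\lambda\,d\mu$, since $\log(1+u\lambda)/\lambda$ decreases in $\lambda$.

The threshold $\theta_2$ compares $r$ with $n$ and does not involve $T$. This has the following consequence.

**Corollary 1.** *Take Example 1 with $\tau_x=0$, or Example 2, and suppose $\kappa=\kappa(1)>1$. Let $f=1$, and let the true coefficient vector be fixed, finitely supported and constant over time. Choose $\alpha>1+1/\{2(\kappa-1)\}$ and $T=n^k$, where the integer $k$ satisfies $1+k>\alpha\max\{1,2(\kappa-1)\}$. Impose the cap of Theorem 4. Then $r/(nT)\to0$, and the posterior that forbids breaks selects exactly the true regressors with high posterior probability. The posterior that allows breaks is inconsistent for every prior (2).*

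The corollary applies however close $\kappa$ is to one. In Example 2 the errors are exactly i.i.d. standard normal, so no diagnostic based on the errors alone can reveal the misspecification.

## 4. Conclusion

Weak dependence that only widens standard errors in a fixed model can determine the outcome of a joint search over breaks and variables. For the designs studied here, one variance ratio separates exact recovery from a sample divided into short spurious regimes. The prior on variables moves this threshold, whereas a polynomial penalty on breaks does not.

The results are asymptotic and concern the exact posterior. They do not cover correlated or non-Gaussian regressors, the case $\alpha=1$, or equality at either threshold. They therefore do not show that the regimes in any particular application are spurious. They do suggest comparing robust and conventional score variances before interpreting a short regime that activates otherwise weak predictors.

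## References

Bai, J. (1998). A note on spurious break. *Econometric Theory*, 14:663–669.

Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Annals of Mathematical Statistics*, 37:51–58.

Bertrand, M., Duflo, E., and Mullainathan, S. (2004). How much should we trust differences-in-differences estimates? *Quarterly Journal of Economics*, 119:249–275.

Dembo, A. and Kontoyiannis, I. (2002). Source coding, large deviations, and approximate pattern matching. *IEEE Transactions on Information Theory*, 48:1590–1615.

Derrida, B. (1981). Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24:2613–2626.

Frieze, A. M. (1990). On the independence number of random graphs. *Discrete Mathematics*, 81:171–175.

Grünwald, P. and Langford, J. (2007). Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning*, 66:119–149.

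Grünwald, P. and van Ommen, T. (2017). Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Analysis*, 12:1069–1103.

Hadj-Amar, B. and Jewson, J. (2026). Bayesian variable selection with the quasi-posterior. *arXiv:2601.12767*.

Johnstone, I. M. and Silverman, B. W. (2004). Needles and straw in haystacks: Empirical Bayes estimates of possibly sparse sequences. *Annals of Statistics*, 32:1594–1649.

Kleijn, B. J. K. and van der Vaart, A. W. (2006). Misspecification in infinite-dimensional Bayesian statistics. *Annals of Statistics*, 34:837–877.

Konrad, L. D., Vashold, L., and Crespo Cuaresma, J. (2026). Bayesian indicator-saturated regression. *arXiv:2603.04997*.

Lian, H. (2010). Posterior convergence and model estimation in Bayesian change-point problems. *Electronic Journal of Statistics*, 4:239–253.

Moulton, B. R. (1986). Random group effects and the precision of regression estimates. *Journal of Econometrics*, 32:385–397.

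Narisetty, N. N. and He, X. (2014). Bayesian variable selection with shrinking and diffusing priors. *Annals of Statistics*, 42:789–817.

Nunes, L. C., Kuan, C.-M., and Newbold, P. (1995). Spurious break. *Econometric Theory*, 11:736–749.

Rossell, D. (2022). Concentration of posterior model probabilities and normalized $L_0$ criteria. *Bayesian Analysis*, 17:565–591.

Scott, J. G. and Berger, J. O. (2010). Bayes and empirical-Bayes multiplicity adjustment in the variable-selection problem. *Annals of Statistics*, 38:2587–2619.

Smith, S. C., Timmermann, A., and Zhu, Y. (2019). Variable selection in panel models with breaks. *Journal of Econometrics*, 212:323–344. Numbering refers to the draft of November 6, 2018.

Venkataramanan, R., Joseph, A., and Tatikonda, S. (2014). Lossy compression via sparse linear regression: Performance under minimum-distance encoding. *IEEE Transactions on Information Theory*, 60:3254–3264.

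Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Walker, S. and Hjort, N. L. (2001). On Bayesian consistency. *Journal of the Royal Statistical Society, Series B*, 63:811–821.

Yang, Y., Wainwright, M. J., and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Annals of Statistics*, 44:2497–2532.

Zhu, X. and Srebro, N. (2025). Quantifying overfitting along the regularization path for two-part-code MDL in supervised classification. *arXiv:2503.02110*.

## Appendix A. Proofs

We use Bernstein's inequality and three standard facts (Vershynin 2018). Let $Z$ be a standard Gaussian vector.

- A quadratic form satisfies $P(|Z'BZ-\operatorname{tr}B|>z)\le2\exp\{-c\min(z^2/\|B\|_F^2,\,z/\|B\|)\}$.
- A 1-Lipschitz function of $Z$ deviates from its mean by more than $z$ with probability at most $2e^{-cz^2}$.
- The unit sphere of $\mathbb R^k$ has a $1/4$-net of at most $9^k$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net.

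Probabilities over the regressors are conditional on the errors. We restrict the errors to the events, of probability tending to one, supplied by the assumptions.

### A.1. The marginal likelihood

Let $Q$ be the minimum of $\|y_I-X_I\beta\|^2+\|\beta\|^2/v$ over $\beta$ supported on $S$, and let $\chi(x)=x-1-\log x\ge0$. Conjugate integration and Stirling's formula give, when $m/2\le\|\varepsilon_I\|^2\le2m$,
$$\begin{aligned}\log M(I,S)={}&-\tfrac12\log m-\tfrac12\log\det(\mathrm{Id}+vX_{IS}'X_{IS})\\&-\Big(a+\frac m2\Big)\log\frac{2b+Q}{\|\varepsilon_I\|^2}+\frac m2\chi\Big(\frac{\|\varepsilon_I\|^2}{m}\Big)+O(1).\end{aligned} \tag{A.1}$$

Let $J(I)=\bigcup_{t\in I}\operatorname{supp}\beta_t^*$ and $U=S\setminus J(I)$. Call $(I,S)$ *correct* if $I$ is stable and $S\supseteq J(I)$. For $j\notin J(I)$, put
$$z_j=\frac{X_{Ij}'\varepsilon_I}{\|\varepsilon_I\|},\qquad B_j=(vm)^{-1/2}e^{z_j^2/2}.$$
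Given the errors, the $z_j$ are independent $N(0,\kappa_I)$, where $|\kappa_I-\kappa(l)|\le n^{-1/3}$.

Set $R=\sqrt{\log n}+\log T$. Let $R_I=\sqrt{\log n}$ if $I$ is a true regime and $R_I=R$ otherwise. Then $\sum_Ie^{-3R_I}\to0$.

**Lemma A.1.** *Let Assumptions 1 and 2 hold with $\alpha<1$. There is $\delta>0$ such that w.p.a.1, for all $I$ and $S$,*
$$\log M(I,S)\le\sum_{j\in U}(\log B_j+n^{-\delta})-\frac{|S\cap J(I)|+1}{2}\log m+CR_I-cn\Delta^2\,\mathbf 1\{(I,S)\text{ not correct}\}. \tag{A.2}$$
*For correct pairs,*
$$\log M(I,S)\ge\sum_{j\in U}(\log B_j-n^{-\delta})-\frac{|J(I)|+1}{2}\log m-CR_I. \tag{A.3}$$
*In addition, $z_j^2\le C\log n$, $Q\ge m/2$, $\|X_I\|^2\le2m$, and $\log M(I,J(I))\ge-C(\mathcal E+\log n)$.*

*Proof.* The true breaks cut $I$ into a bounded number of pieces, with $m_k\ge n$ observations in piece $k$. Form a matrix $\tilde X$ as follows. For $j\notin J(I)$ it has the column $X_{Ij}/\sqrt m$. For $j\in J(I)$ it has one column per piece, equal to $X_{Ij}/\sqrt{m_k}$ on that piece and zero elsewhere. A star will denote the coordinates of this second kind, whose number is bounded.

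For a unit vector $\gamma$, we can write $\tilde X\gamma=\sum_jD_jX_{Ij}$ with diagonal matrices satisfying $\sum_j\|D_j\|^2\le1/n$. The covariance of $\tilde X\gamma$ thus has norm at most $C/n$. Its trace is $1+O(n^{-1/3})$ by Assumption 2(ii). The quadratic form bound, a net and a union over $I$ give, w.p.a.1,
$$\|\tilde X'\tilde X-\mathrm{Id}\|\le\delta_n:=C\big(\sqrt{r/n}+n^{-1/3}\big).$$
Choose $\delta>0$ with $\delta_n+r\log^2n/n\le n^{-2\delta}$ for large $n$. The matrix $X_{IS}/\sqrt m$ equals $\tilde X$ times a matrix with orthonormal columns. Hence $\|X_I\|^2\le2m$ and
$$\log\det(\mathrm{Id}+vX_{IS}'X_{IS})=|S|\{\log(vm)+O(\delta_n)\}.$$

Let $\zeta=\tilde X'\varepsilon_I$, so that $\zeta_j=z_j\|\varepsilon_I\|/\sqrt m$ for $j\notin J(I)$. Gaussian tails and Assumption 2(i) give, w.p.a.1 and for all $I$ and $j$,
$$z_j^2\le C\log n,\qquad \|\zeta_*\|^2\le CR_I,\qquad m\chi(\|\varepsilon_I\|^2/m)\le CR_I .$$

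For $\beta$ supported on $S$, write $y_I-X_I\beta=\varepsilon_I-\tilde X\gamma$, where $\gamma=(\gamma_U,\gamma_*)$. Expanding the square and minimizing over $\gamma_U$ gives
$$\|y_I-X_I\beta\|^2\ge\|\varepsilon_I\|^2-\frac{\|\zeta_U\|^2}{1-\delta_n}+\frac{\|\gamma_*\|^2}{2}-C\|\zeta_*\|^2 .$$
This implies $Q\ge m/2$. If the pair is not correct, then $\beta$ omits an active coefficient or must serve two different true regimes. In either case $\|\gamma_*\|^2\ge n\Delta^2/2$. Consequently,
$$\frac{2b+Q}{\|\varepsilon_I\|^2}\ge1-x+x'\ge(1-x)(1+x'),$$
where
$$x=\frac{\|z_U\|^2/(1-\delta_n)+CR_I}{m}\le n^{-2\delta},\qquad x'=\frac{n\Delta^2}{8m}\mathbf 1\{\text{not correct}\}\le1 .$$
Insert this into (A.1). The error per element of $U$ is $O(n^{-2\delta}\log n)$, which proves (A.2).

For a correct pair, choose $\gamma_U=\zeta_U$ and $\gamma_*=0$. The corresponding $\beta$ has bounded norm, so $Q\le\|\varepsilon_I\|^2-(1-\delta_n)\|\zeta_U\|^2+C$. This proves (A.3).

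Finally, take $S=J(I)$ and let $\beta$ be the average of $\beta_t^*$ over $I$. Then $\|\gamma_*\|^2\le\mathcal E$ and $Q\le\|\varepsilon_I\|^2+C(\mathcal E+\log n)$. The last claim follows from (A.1). ∎

### A.2. Proof of Theorem 1

For bounded $j$, the identity $\binom{\bar r}{j+u}\binom{j+u}{u}=\binom{\bar r}{j}\binom{\bar r-j}{u}$ gives
$$\binom{\bar r}{j+u}^{-1}\le\binom{\bar r}{j}^{-1}(C_1u/\bar r)^u .$$
By (A.2), the total effect of adding irrelevant regressors is therefore controlled by
$$Y(I)=\sum_{\emptyset\ne U\subseteq J(I)^c}\Big(\frac{2C_1|U|}{\bar r}\Big)^{|U|}\prod_{j\in U}B_j .$$

Fix $\vartheta$ with $\max(1,\bar\kappa)<\vartheta<\theta_1$. Then $Ee^{z_j^2/(2\vartheta)}\le C$. Subadditivity of $x\mapsto x^{1/\vartheta}$ yields
$$E\,Y(I)^{1/\vartheta}\le\sum_{u\ge1}\Big(\frac{er}{u}\Big)^u\Big(\frac{Cu}{\bar r\sqrt n}\Big)^{u/\vartheta}\le\sum_{u\ge1}\big\{Cr(\bar r\sqrt n)^{-1/\vartheta}\big\}^u\le n^{-c}.$$
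The last step uses $\vartheta<\theta_1$. By Markov's inequality, w.p.a.1, $Y(I)\le T^{2\vartheta}$ for all $I$, and $Y(I)\le n^{-c/2}$ for every true regime.

Lemma A.1 now has three consequences.

1. Pairs that are not correct contribute at most $n^Ce^{-cn\Delta^2}$ to $W(I)$. This is smaller than every power of $1/n$.
2. For stable $I$, we have $W(I)=V(I)e^{O(R)}$, where
$$V(I)=\varpi\,\pi(\emptyset)\,\bar r^{-|J(I)|}n^{-(|J(I)|+1)/2}\in[n^{-C},\,\varpi n^{-1/2}].$$
The constant in $O(R)$ does not depend on $\varpi$, and $V$ is the same for all subintervals of a true regime.
3. For a true regime, the sets $S\ne J(I)$ account for a fraction at most $n^{-c/2}e^{C\sqrt{\log n}}+o(1)=o(1)$ of $W(I)$.

Take $C_0$ large enough that $\varpi T^{C_0}\le n^{1/4}$ implies $T\varpi n^{-1/2}e^{3CR}\le n^{-1/8}$ for large $n$, where $C$ is the constant in $O(R)$.

A true regime can be split into $k\ge2$ pieces in at most $T^{k-1}$ ways. Each split multiplies its weight by at most $V^{k-1}e^{C(k+1)R}\le(Ve^{3CR})^{k-1}$. The strict refinements of the true partition thus have total relative weight $O(n^{-1/8})$.

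Every other false partition contains an interval that is not stable. All intervals satisfy $W(I)\le n^{-1/8}/T$, so the partitions of any block of dates have total weight at most one. By consequence 1, these false partitions have total weight at most $T^2n^Ce^{-cn\Delta^2}$. The true partition has weight at least $n^{-C}$.

The true partition therefore has high posterior probability, and consequence 3 gives the active sets. ∎

### A.3. Proof of Lemma 1

*(a)* Let $H_\kappa(x)=E\log(1+xe^{\kappa Z^2/2})$. Integration by parts gives
$$H_\kappa(x)=\log(1+x)+\int_0^\infty\frac{P(\kappa Z^2/2>y)}{1+e^{-y}/x}\,dy .$$
The probability in the integrand is at most $e^{-y/\kappa}$ and is asymptotic to $\sqrt{\kappa/(\pi y)}\,e^{-y/\kappa}$.

As $x\to0$, the range $y\le\frac12\log(1/x)$ contributes $O(x^{(1+1/\kappa)/2})$. On the remaining range, substitute $y=\log(1/x)+t$ and use dominated convergence. Locally uniformly in $\kappa>1$, this gives
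$$H_\kappa(x)\sim\frac{c_\kappa\,x^{1/\kappa}}{\sqrt{\log(1/x)}},\qquad c_\kappa=\sqrt{\kappa/\pi}\int_{-\infty}^{\infty}\frac{e^{-t/\kappa}}{1+e^{-t}}\,dt. \tag{A.4}$$

Write $D=D(m)$, which tends to infinity. Since $H_\kappa(x)\le x+\kappa/2$, the objective $H_\kappa(x)-Dx$ is positive only for $x\le C/D$. By (A.4), positivity then forces $x\le D^{-\kappa/(\kappa-1)}$. For fixed $\eta>0$, values $x\le D^{-\kappa/(\kappa-1)-\eta}$ yield at most $D^{-1/(\kappa-1)-\eta/\kappa}$, which is of smaller order than the claimed maximum.

We may therefore replace $\log(1/x)$ in (A.4) by $\frac{\kappa}{\kappa-1}\log D$. For $c'>0$, the maximum of $c'x^{1/\kappa}-Dx$ equals $(\kappa-1)Dx^*$, where $x^*=\{c'/(\kappa D)\}^{\kappa/(\kappa-1)}$. Substituting $c'=c_\kappa(\frac{\kappa}{\kappa-1}\log D)^{-1/2}$ gives (4). At this $x^*$, both $rH_\kappa(x^*)$ and $rDx^*$ are of the order of $G$.

*(b)* Put $B_j^\pm=B_j\exp(\pm n^{-\delta})$ and
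$$\Sigma^\pm=\sum_{U\subseteq J(I)^c}\binom{\bar r}{|U|}^{-1}\prod_{j\in U}B_j^\pm .$$
Lemma A.1 gives $W(I)\le n^C\Sigma^+$, and $W(I)\ge n^{-C}\Sigma^-$ for stable $I$.

Fix $\kappa_0\in(1,\theta_1)$, so that $G(\kappa_0,n/4)\to0$ by (4). If $\kappa(l)<\kappa_0$, the lower bound follows from $\Sigma^-\ge1$. The upper bound reduces to the case of variance $\kappa_0$ by scaling up the $z_j$. We may thus assume $\kappa(l)\ge\kappa_0$.

Define
$$P^\pm(\xi)=\sum_U\xi^{|U|}(1-\xi)^{\bar r-|U|}\prod_{j\in U}B_j^\pm .$$
A binomial probability is at most one, and at its mode it is at least $1/(\bar r+1)$. Hence
$$\sup_{0\le\xi\le1}P^\pm(\xi)\le\Sigma^\pm\le(\bar r+1)^2\max_{\xi\in\{0,1/\bar r,\dots,1\}}P^\pm(\xi).$$
Factoring the sum over $U$ gives
$$\log P^+(\xi)\le\sum_j\log(1+\xi e^\xi B_j^+)-\bar r\xi,\qquad \log P^-(\xi)\ge\sum_j\log(1+\xi B_j^-)+\bar r\log(1-\xi).$$

Truncate $z_j^2$ at a large multiple of $\log n$. For $x\le1$, the variables $\log(1+xe^{z_j^2/2})$ then lie in $[0,C\log n]$, and the mean of their sum changes by $o(1)$. Bernstein's inequality gives, w.p.a.1,
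$$\sum_{j\notin J(I)}\log(1+xe^{z_j^2/2})=(1+o(1))\,rH_{\kappa_I}(x)+O(\log^3n). \tag{A.5}$$
This holds simultaneously for all $I$ and any prescribed polynomial number of values of $x$.

For the upper bound, apply (A.5) with $x=\xi\exp(\xi+n^{-\delta})/\sqrt{vm}$ and $\xi$ on the grid. We obtain
$$\log P^+(\xi)\le r\big\{(1+o(1))H_{\kappa_I}(x)-(1+o(1))e^{-\xi}Dx\big\}+O(\log^3n).$$
By (A.4), the expression in braces is positive only if $Dx=o(1)$, and then $\xi\le Dx=o(1)$. By (4), changing $D$ by a factor $1+o(1)$ and $\kappa$ by $O(n^{-1/3})$ changes $G$ by a factor $1+o(1)$. The upper bound follows.

For the lower bound, take $\xi=x^*\sqrt{vm}$, which tends to zero, and apply (A.5) to $P^-(\xi)$. ∎

### A.4. Proofs of Theorems 2 and 3

Suppose an interval $I$ has a partition whose weight is at least $e^HW(I)$. Then the posterior probability that $I$ is a regime is at most $e^{-H}$, because replacing $I$ by that partition is an injective operation. We call this the *splitting bound*.

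*Theorem 2(a).* We may assume $\eta<\psi$. Lemma 1 gives $\log W(I)\le n^{\psi+o(1)}$ for all $I$. By (4), there is a fixed $l_0$ with $G_{l_0}\ge n^{\psi-\eta/2}$ for large $n$.

Take any interval whose length $l$ exceeds a large constant. Cut it at the true breaks and then into blocks of length $l_0$. At most $K^*+1$ shorter stable pieces remain. By Lemma 1, this partition has log weight at least $c\,l\,n^{\psi-\eta/2}$.

If $l>n^\eta$, the splitting bound applies with $H=c\,n^{\psi+\eta/2}$ for a smaller $c$. A union over intervals proves the claim on durations. The same construction applied to the whole sample shows that the total weight of all partitions is at least $\exp(cTn^{\psi-\eta/2})$.

Next, consider the choices of a partition and active sets with $\sum_k|S_k|\le N$. There are at most $2^T(rT+1)^N$ of them, and by (A.2) each has weight at most $n^{C(N+T)}$. For $N=Tn^{\psi-\eta}$, their share of the total weight tends to zero.

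For the upper bound on $\sum_k|S_k|$, multiply each term of $W(I)$ by $2^{|S|}$. Up to a bounded factor this doubles each $B_j$, which replaces $m$ by $m/4$ in the proof of Lemma 1(b). The posterior mean of $2^{\sum_k|S_k|}$ is thus at most $\exp(Tn^{\psi+o(1)})$. Markov's inequality gives the bound.

Finally, condition on the partition and the active sets. The coefficients in regime $k$ have posterior covariance
$$\frac{b+Q/2}{a+m/2-1}\,(X_{IS}'X_{IS}+\mathrm{Id}/v)^{-1}.$$
By Lemma A.1, its trace is at least $c|S_k|/(nl_k)$. The conditional mean of the loss is therefore at least $c\sum_k|S_k|/(nT)$. Since $\eta$ is arbitrary, the last claim follows.

*Theorem 2(b).* Here $G_l\le G_1=n^{\psi+o(1)}$. An interval with $l\ge2$ has log weight at most $(1+o(1))G_1$. Its partition into single dates has log weight $(1+o(1))\,lG_1$. Apply the splitting bound with $H=G_1/2$ and take a union over intervals.

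*Theorem 2(c).* Let $p=(2\bar\kappa-1)/\{2(\bar\kappa-1)\}$. As $l\to\infty$,
$$\frac1{\kappa(l)-1}=\frac1{\bar\kappa-1}+\frac{\omega+o(1)}{(\bar\kappa-1)^2\,l}.$$
Also $\log D(nl)=\log D(n)+\frac12\log l$, and the definition of $l^*$ gives $\omega\log D(n)/(\bar\kappa-1)^2=(1+o(1))\,p\,l^*$.

Substitute these expressions into (4). Along any sequence $l\to\infty$ with $l\le T$,
$$\log\frac{G_l}{l}=a_n-p\Big\{(1+o(1))\frac{l^*}{l}+\log\frac{l}{l^*}\Big\}-\frac{\bar\kappa}{2(\bar\kappa-1)}\log\frac{\log D(nl)}{\log D(n)}+o(1),$$
where $a_n=(\psi+o(1))\log n$ does not depend on $l$. The last logarithm is nonnegative, and it is $o(1)$ when $l=O(\log n)$. The function $1/y+\log y$ has its unique minimum at $y=1$ and diverges at zero and infinity. Along bounded sequences of $l$, we have $G_l\le n^{\psi-c}$ because $\kappa(l)<\bar\kappa$.

Put $g^*=e^{a_n-p}=n^{\psi+o(1)}$. Passing to subsequences, we obtain three statements:

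- $G_l/l\le(1+o(1))g^*$ uniformly in $l$;
- equality holds at $l=\lceil l^*\rceil$;
- $G_l/l\le(1-c_\eta)g^*$ whenever $|l/l^*-1|>\eta$, for some $c_\eta>0$.

Cutting the true regimes into blocks of length $\lceil l^*\rceil$ gives a partition of log weight $(1+o(1))Tg^*$, since $l^*=o(T)$. A partition that violates the conclusion has log weight at most $(1-\eta c_\eta+o(1))Tg^*$. There are fewer than $2^T$ partitions, and the result follows. ∎

*Theorem 3.* By (4) and monotonicity,
$$G_l\le G(\bar\kappa,nl)\le(1+o(1))\,l^{-1/\{2(\bar\kappa-1)\}}G_1 .$$
The longest regime has length at least $T/(K+1)\to\infty$, so its log weight is at most $o(G_1)$. If another regime has length two or more, the partition has log weight at most
$$\big(K-1+2^{-1/\{2(\bar\kappa-1)\}}+o(1)\big)G_1 .$$

Compare this with the partition that isolates each of the first $K$ dates. By Lemmas 1 and A.1, its log weight is at least
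$$(K+o(1))G_1-C(\mathcal E+\log n)=(K+o(1))G_1.$$
There are at most $T^K$ partitions with $K$ breaks, which proves the theorem. ∎

### A.5. Proofs of Theorem 4 and Corollary 1

In this subsection, $W(I)$ sums only over sets that satisfy the cap. Put
$$q_t(u)=\frac{\varepsilon_t'(\mathrm{Id}+uA_t)^{-1}\varepsilon_t}{n},\qquad \ell_t(u)=\frac{\log\det(\mathrm{Id}+uA_t)}{n}.$$
The functions $\lambda\mapsto(1+u)/(1+u\lambda)$, $u\ge0$, are uniformly Lipschitz on $[1/C,C]$ and are bounded above and away from zero. Assumption 3 and polynomial approximation therefore give
$$\max_t\sup_{u\ge0}\big\{|\log q_t(u)-\log q(u)|+|\ell_t(u)-\ell(u)|\big\}\to0\quad\text{in probability}. \tag{A.6}$$

For $\vartheta>1$, define
$$F(\vartheta)=\tfrac12\sup_{u\ge0}\{-\log q(u)-\vartheta\ell(u)\}.$$
This function is finite and convex, hence continuous. W.p.a.1, every column satisfies $\|X_{Ij}\|^2\le Cm$. On that event, Hadamard's inequality bounds $\det(X_{IS}'X_{IS})$ and $\det(\mathrm{Id}+vX_{IS}'X_{IS})$ by $(Cm)^{|S|}$.

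**Lemma A.2.** *Under the conditions of Theorem 4, for every $\eta'>0$, w.p.a.1,*
$$\min_t\log W(\{t\})\ge n\{F(\theta_2)-\eta'\}.$$

*Proof.* If $F(\theta_2)=0$, use $S=J^*$ and $Q\le\|\varepsilon_t\|^2+C$ in (A.1). Otherwise, fix $u\in\mathcal U$, which is positive, and put $d=\theta_2uq(u)$. The first-order condition for $u$ reads $d\,\ell'(u)=-uq'(u)$.

Fix a date $t$ and a small $\eta>0$. Set
$$s=\Big\lceil\frac{(1+\eta)\,n\,\ell(u)}{2(\alpha-1)\log n}\Big\rceil,\qquad N=\Big\lfloor\frac{r-|J^*|}{s}\Big\rfloor .$$
Arrange $sN$ regressors outside $J^*$ in $s$ groups of $N$. Write their columns at date $t$ as $A_t^{1/2}Z_{ik}$, with independent standard Gaussian $Z_{ik}$. A *path* selects one index $k_i$ from each group. For a path, let
$$\zeta=s^{-1/2}\sum_iZ_{ik_i},\qquad \Gamma=\|\varepsilon_t-\sqrt d\,A_t^{1/2}\zeta\|^2 .$$
We show that some path has $\Gamma$ at most about $nq(u)$.

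*Step 1: tilting.* Tilt the law of the $s$ vectors on one path by the density $\mathcal L\propto\exp\{-u\Gamma/(2d)\}$. Under the tilted law $\mathbb Q$, we have $\zeta\sim N(\zeta_0,\mathrm{Id}-B)$, where $B=uA_t(\mathrm{Id}+uA_t)^{-1}$ and $\|\zeta_0\|^2\le Cn$. Uniformly in $t$,
$$\frac{E_{\mathbb Q}\Gamma}{n}\to\int\frac{d\nu}{(1+u\lambda)^2}+d\,\ell'(u)=q(u),$$
by the first-order condition. The normalizing constant of $\mathcal L$ is $\exp[-\frac n2\{\ell_t(u)+uq_t(u)/d\}]$. Hence
$$\mathcal K:=E_{\mathbb Q}\log\mathcal L=n\ell(u)/2+o(n).$$
Since $\log N=(\alpha-1+o(1))\log n$, we have $\mathcal K\le s\log N$ for large $n$.

*Step 2: partial paths.* For a set $U$ of groups, let $\mathcal L_U$ be the conditional mean of $\mathcal L$, under the original law, given the vectors in $U$. Put $\rho=|U|/s$. For nonempty $U$, the normalized sum of these vectors has law $N(\sqrt\rho\,\zeta_0,\mathrm{Id}-\rho B)$ under $\mathbb Q$, and $\mathcal L_U$ is the density of this law relative to $N(0,\mathrm{Id})$. Thus
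$$E_{\mathbb Q}\log\mathcal L_U=\tfrac12\big\{\rho\|\zeta_0\|^2-\rho\operatorname{tr}B-\log\det(\mathrm{Id}-\rho B)\big\}\le\rho\,\mathcal K .$$
The inequality holds because the middle expression is convex in $\rho$ and vanishes at zero.

Under $\mathbb Q$, the centered value of $\log\mathcal L_U$ has the law of
$$-\tfrac\rho2(Z'BZ-\operatorname{tr}B)+\sqrt\rho\,\zeta_0'(\mathrm{Id}-\rho B)^{1/2}Z .$$
It exceeds $\eta n$ with probability at most $Ce^{-c\eta^2n}$. The same bound holds for the event $\Gamma>n\{q(u)+\eta\}$.

Call a path *good* if $\Gamma\le n\{q(u)+\eta\}$ and $\mathcal L_U\le N^{|U|}e^{\eta n}$ for all $U$. Since $2^s=e^{o(n)}$, a path is good with $\mathbb Q$-probability at least $1/2$ for large $n$.

*Step 3: second moment.* Let $Y=N^{-s}\sum_{\text{paths}}\mathcal L\,\mathbf 1\{\text{good}\}$, so that $EY\ge1/2$. At most $N^{s-|U|}$ paths agree with a given path exactly on $U$. For each, the conditional mean of $\mathcal L$ given the first path is $\mathcal L_U$. Therefore
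$$EY^2\le\sum_UN^{-|U|}E[\mathcal L\,\mathcal L_U\mathbf 1\{\text{good}\}]\le2^se^{\eta n}.$$
By the Cauchy–Schwarz inequality, a good path exists with probability at least $e^{-2\eta n}$ for large $n$.

*Step 4: concentration.* The minimum of $\sqrt\Gamma$ over paths is a Lipschitz function of the array $(Z_{ik})$, with a constant that does not depend on $n$ or $\eta$. By Step 3 and Gaussian concentration, its mean is at most $\sqrt{n\{q(u)+\eta\}}+C\sqrt{\eta n}$. Applying concentration again, some path has $\Gamma\le n\{q(u)+C\sqrt\eta\}$ with probability at least $1-2e^{-c\eta n}$. This holds w.p.a.1 at all dates simultaneously.

Let $S$ consist of $J^*$ and such a path. It satisfies the cap, and $Q\le n\{q(u)+C\sqrt\eta\}+C$. The prior (3) and the determinant in (A.1) cost at most
$$s\{\log(e\bar r/s)+\tfrac12\log(Cn)\}+O(\log n)=\tfrac n2(1+\eta)\theta_2\ell(u)+o(n).$$
Hence
$$\log W(\{t\})\ge\tfrac n2\big[-\log\{q(u)+C\sqrt\eta\}-(1+\eta)\theta_2\ell(u)\big]-o(n).$$
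Taking $\eta$ small proves the lemma. ∎

For the matching upper bound, fix $1<\vartheta_0<\vartheta$. With $u=d/(\vartheta\sigma^2)$, define
$$\begin{aligned}2h_t(d,\sigma^2)&=q_t(0)-\log\sigma^2-q_t(u)/\sigma^2-\vartheta_0\ell_t(u)\\&=\{q_t(0)-1\}+\{-\log q_t(u)-\vartheta_0\ell_t(u)\}-\chi\big(q_t(u)/\sigma^2\big).\end{aligned} \tag{A.7}$$
Write $d_t=\|\beta-\beta_t^*\|^2$. For a fixed measurable function $g$ with values in $[0,1]$, let $W_g(I)$ be defined like $W(I)$, with $L_I$ multiplied by
$$E_g=\exp\Big\{n\sum_{t\in I}g(d_t,\sigma^2)\Big\}.$$

**Lemma A.3.** *Assume the conditions of Theorem 4. Let $\Phi\ge0$ be a constant such that, w.p.a.1, $h_t+\vartheta g\le\Phi$ everywhere and for all $t$. Let $\eta_0\ge0$ satisfy*
$$\vartheta\alpha-\varphi<(\vartheta-\tfrac12)(1+\eta_0). \tag{A.8}$$
*Then w.p.a.1, uniformly over intervals with $l\ge n^{\eta_0}$, $\log W_g(I)\le m\{\Phi+o(1)\}$.*

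*Proof.* We have $L_IE_g\le\sigma^{-m}e^{2m}$. Under the inverse gamma prior, variances outside $[m^{-2},m]$ thus contribute at most $e^{-m}$ to each integral. From now on, restrict $\sigma^2$ to this range.

For fixed $\beta$, the vectors $X_t(\beta-\beta_t^*)$ are independent $N(0,d_tA_t)$. With $u_t=d_t/(\vartheta\sigma^2)$, Gaussian integration gives
$$E\,L_I^{1/\vartheta}=\prod_{t\in I}e^{nh_t(d_t,\sigma^2)/\vartheta}\det(\mathrm{Id}+u_tA_t)^{-\frac{\vartheta-\vartheta_0}{2\vartheta}}.$$
Hence
$$E\big[L_I^{1/\vartheta}E_g\big]\le e^{m\Phi/\vartheta}\prod_{t\in I}(1+cd_t/\sigma^2)^{-cn}.$$

Let $|S|=s$, which is $o(m)$ by the cap. Integrate over $\beta\in\mathbb R^S$, applying Hölder's inequality to the $l$ factors. Using $\int_{\mathbb R^s}(1+\|x\|^2)^{-k}dx=\pi^{s/2}\Gamma(k-s/2)/\Gamma(k)$, we obtain
$$E\int L_I^{1/\vartheta}E_g\,d\beta\le e^{m\Phi/\vartheta}(C\sigma^2/m)^{s/2}. \tag{A.9}$$

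We use (A.9) twice. First, the prior density of $\beta$ is at most $(2\pi v\sigma^2)^{-s/2}$. Markov's inequality and a union over $I$ and $s$ give, w.p.a.1,
$$\sum_{|S|=s}\int L_I^{1/\vartheta}E_g\,d\Pi\le n^C\binom rs(C/m)^{s/2}e^{m\Phi/\vartheta}. \tag{A.10}$$

Second, $\log L_I$ is quadratic in $\beta$. By Hadamard's inequality,
$$\int L_I^{1/\vartheta}d\beta\ge(c\sigma^2/m)^{s/2}\sup_\beta L_I^{1/\vartheta}.$$
Place a geometric grid of ratio $1+1/m$ on the range of $\sigma^2$. Raising $\sigma^2$ to the next grid point lowers $L_I$ by a factor of at most $e^{1/2}$. Since $E_g\ge1$, (A.9), Markov's inequality and a union over $I$, $s$ and the grid give, w.p.a.1,
$$\max_{|S|=s}\sup_{\beta,\sigma^2}L_I^{1/\vartheta}\le n^C\binom rsC^se^{m\Phi/\vartheta}. \tag{A.11}$$

Write $L_I=(L_I^{1/\vartheta})^{\vartheta-1}L_I^{1/\vartheta}$ and combine (A.10) with (A.11). Sets of size $s$ contribute to $W_g(I)$ at most
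$$n^Ce^{m\Phi}\exp\Big[s\Big\{\vartheta\log\frac{er}{s}-\log\frac{\bar r}{s}-\tfrac12\log m+C\Big\}\Big].$$
For $s\le m/\log^2n$, the last factor is at most $e^{o(m)}$. For larger $s$, the expression in braces is at most
$$\vartheta\log r-\log\bar r-(\vartheta-\tfrac12)\log m+o(\log n),$$
which is negative by (A.8). Summing over $s$ proves the lemma. ∎

*Proof of Theorem 4.* Write $F=F(\theta_2)$. Call $(d,\sigma^2)$ *far* if its distance from $\mathcal M$ exceeds $\eta$.

By (A.6) and (A.7), $\sup h_t\to F(\vartheta_0)$ in probability, uniformly in $t$. When $\vartheta_0$ and $\vartheta$ are near $\theta_2$, a value of $h_t$ near $F$ forces $u$ to be near $\mathcal U$ and $\sigma^2$ to be near $q(u)$. This uses that $-\log q(u)-\vartheta_0\ell(u)\to-\infty$ uniformly for such $\vartheta_0$. Hence there is $c_1\in(0,1)$, depending on $\eta$, with the following property. For all $\vartheta_0,\vartheta$ close enough to $\theta_2$, w.p.a.1, $h_t\le F-\theta_2c_1$ at every far point and every date.

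Fix a small $\eta'>0$. Choose such values with $\vartheta_0<\vartheta<\theta_2$ and $F(\vartheta_0)<F+\eta'$. For $\eta_0=0$, condition (A.8) is equivalent to $\vartheta<\theta_2$. Lemma A.3 thus applies to all intervals, with $g=c_1\mathbf 1\{\text{far}\}$ and $\Phi=F+\eta'$.

By Lemma A.2, the partition into single dates has weight at least $\exp\{nT(F-\eta')\}$. There are fewer than $2^T$ partitions. W.p.a.1, the posterior mean of $\exp(nc_1\#\{\text{far dates}\})$ is therefore at most $e^{3nT\eta'}$. Taking $\eta'<c_1\eta/3$ and applying Markov's inequality proves the main claim.

If $\kappa^\dagger<\theta_2$, then $\mathcal U=\{0\}$, which gives (a). If $\kappa^\dagger>\theta_2$, then $F>0$ and $0\notin\mathcal U$, which gives the description of $\mathcal M$ in (b).

It remains to bound the durations in (b). With $\eta_0=\eta$, condition (A.8) holds for some $\vartheta>\theta_2$. Take $\vartheta_0\in(\theta_2,\vartheta)$. Since $F>0$ and $\ell(u)>0$ for $u>0$, we have $F(\vartheta_0)<F$. Lemma A.3 with $g=0$ then gives $\log W(I)\le m(F-c_2)$ for all $l\ge n^\eta$ and some $c_2>0$. The other intervals satisfy $\log W(I)\le m(F+2\eta')$.

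Partitions with more than $\eta T$ dates in long regimes thus have total weight at most $2^T\exp\{nT(F+2\eta'-c_2\eta)\}$. For small $\eta'$, Lemma A.2 shows that their posterior probability tends to zero. ∎

*Proof of Corollary 1.* The choice of $\alpha$ gives $\theta_2=1+1/\{2(\alpha-1)\}<\kappa\le\kappa^\dagger$. Theorem 4(b) therefore applies when breaks are allowed.

When breaks are forbidden, regard the data as one cross-section of $nT$ observations. Assumptions 1 and 2 hold for it with exponent $\alpha/(1+k)<1$. Its threshold is $1+(1+k)/(2\alpha)>\kappa$. Theorem 1 with a single period gives exact selection. Imposing the cap only removes false models, so the conclusion is unchanged. ∎
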